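# Computing Exact Abstractions of Loop-Free Monadic Second-Order Programs over Two-Variable Reachability Features

Claude

*Autonomous unpublished manuscript*

## Abstract

An abstraction of an action theory replaces relations among objects by a few Boolean features and counters. Fang et al. compute sound and complete abstractions in linear integer arithmetic under six restrictions on the refinement mapping. We identify a broad class of theories for which one assumption on the mapping suffices. The assumption is *exactness*: in every state allowed by the state constraints, the features determine the executability and the effects of the high-level actions.

In this class, the initial knowledge base, the inductive state constraints and the features are written in two-variable logic with counting and regular reachability, and counters count single objects. Actions and loop-free Golog programs may use arbitrary monadic second-order formulas. States are finite, but may have unbounded treewidth. We prove that every exact mapping has a sound and complete linear integer abstraction. An algorithm computes this abstraction, although exactness is undecidable.

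The proof gives every realizable abstract state a low-level representative of bounded width. It rests on a general theorem about networks over a finite set of node types. If a nonzero symmetric function of the wirings satisfies one linear identity of bounded degree, then it is nonzero on a wiring of bounded cutwidth.

## 1 Introduction

Abstraction allows an agent to reason about infinitely many problem instances at once. The situation calculus framework of Banihashemi, De Giacomo and Lespérance (2017) relates a high-level theory to a low-level one by a refinement mapping. When the abstraction is sound and complete, the two theories have the same behaviours up to bisimulation.

In generalized planning, high-level fluents usually count the objects that satisfy a description logic concept with transitive closure. Such abstractions have been learned from examples (Bonet, Francès and Geffner 2019) and verified through sufficient conditions (Bonet et al. 2019; Cui, Kuang and Liu 2022). They have also been generated for domains whose objects fall into bags of interchangeable items (Dong et al. 2025).

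Fang et al. (2025) take linear integer arithmetic (LIA) as the high-level language. They compute the high-level axioms by a translation $m^{-1}$ of low-level formulas. This translation applies only to Boolean combinations of the existential formulas behind the features, and it needs six restrictions on the mapping. For example, different features cannot share a low-level fluent, and counters change by at most one. Two questions remain. If the features do determine the high-level behaviour, must that behaviour be expressible in LIA? Can it then be computed?

We answer both questions positively by separating the *view* from the *dynamics*.

- The view consists of the features, the state constraints and the initial knowledge base. It must be written in two-variable logic with counting and regular reachability, with counters over single objects.
- The dynamics consists of the actions and the programs. Programs must be loop-free, but preconditions, effects and tests may be arbitrary monadic second-order (MSO) formulas.

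Satisfiability is undecidable in the language of the dynamics, so no algorithm can analyse the actions on all states. Under exactness, however, one state per abstract state is enough, provided that it is chosen well.

We first prove a theorem on networks: one linear identity among rewirings forces a rewiring of bounded cutwidth (Theorem 1). We then show that every state can be rewired to bounded width without changing the view (Theorem 2). This yields representatives on which all MSO formulas translate into LIA (Theorem 3). Finally, we compute the abstraction of every exact mapping in our class (Theorem 4), and show that several relaxations of the assumptions make the result fail.

## 2 Preliminaries

### Linear Integer Arithmetic

LIA formulas are built from Boolean variables, linear comparisons and congruences modulo constants. We identify truth values with $0$ and $1$. Quantifiers can be eliminated effectively, and we use them freely. The same holds for the counting quantifier "exactly $j$ integers $i$ satisfy $\varphi$", where $j$ is a variable (Apelt 1966; Schweikardt 2005).

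### Situation Calculus and Golog

A low-level basic action theory (BAT) $\mathcal D^l$ has finitely many predicate fluents, constants and action types (Reiter 2001). Each of its models has a finite nonempty set of objects. A *state* is a finite structure for the situation-suppressed fluents and the constants.

We write $I$ for the situation-suppressed initial knowledge base and $C$ for the state constraints. A state is *legal* if it satisfies $C$. Throughout, we assume that $C$ is *inductive*: $I$ entails $C$, and executable actions lead from legal states to legal states. Every state satisfying $I$ is then the initial state of a model of $\mathcal D^l$ (Pirri and Reiter 1999).

MSO extends first-order logic by quantification over sets of objects. It expresses the transitive closure of any binary relation that it defines.

We write $\mathrm{MSO}^{\#}$ for the closure of MSO under Boolean connectives, quantification over objects, and LIA conditions on counting terms $\#x.\varphi$ with $\varphi\in\mathrm{MSO}^{\#}$. Counting terms may have free variables, and LIA conditions may have free integer variables. Set quantifiers are not applied to formulas containing counting terms.

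*Loop-free* Golog programs are given by
$$\delta ::= nil \mid A(\vec t\,) \mid \varphi? \mid \delta_1;\delta_2 \mid (\delta_1|\delta_2) \mid \pi x.\delta ,$$
where $x$ ranges over objects. A *guarded action* has the form $\pi\vec x.\,\psi(\vec x)?;A(\vec x)$.

### Abstraction

A *linear integer BAT* (LIBAT) has finitely many parameter-free Boolean fluents, integer fluents and actions. Its initial knowledge base and preconditions are LIA formulas. For each action, its successor state axioms give the new fluent values as an LIA-definable function of the old ones. Fang et al. give these values by cases of linear terms. Our format differs only in allowing division by constants.

A *refinement mapping* $m$ assigns a closed program to each high-level action $\alpha$, a sentence to each Boolean fluent, and a closed counting term to each integer fluent. These sentences and terms are the *features*. Their values in a state $M$ form its *abstract state* $\mathrm{abs}(M)$.

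A high-level and a low-level model are *$m$-bisimilar* if some relation between their situations contains the initial pair and has two properties.

1. In related situations, each high-level fluent has the value of its feature.
2. From related situations, each execution of $m(\alpha)$ is matched by an execution of $\alpha$ leading to related situations, and conversely.

A theory $\mathcal D^h$ is a *sound* abstraction of $\mathcal D^l$ if every model of $\mathcal D^l$ is $m$-bisimilar to a model of $\mathcal D^h$. It is *complete* if every model of $\mathcal D^h$ is $m$-bisimilar to a model of $\mathcal D^l$.

## 3 Regular Views and Exact Mappings

**Definition 1.** The logic $\mathsf C^2_{\rm reg}$ uses the variables $x,y$, constants, equality and predicates of arity at most two. It is closed under Boolean connectives, the quantifiers $\exists^{\ge k}$ for $k\ge1$, and the following rule.

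Let $\eta$ be a regular expression whose letters are formulas $\theta(x,y)$, and let $\psi(x)$ be a formula. Then $\langle\eta\rangle\psi$ is a formula with free variable $x$. It holds at $a_0$ iff there are a word $\theta_1\cdots\theta_n$ of $\eta$ and objects $a_1,\dots,a_n$ such that $\theta_i(a_{i-1},a_i)$ holds for all $i$ and $\psi(a_n)$ holds. The rule also applies with $x$ and $y$ exchanged.

A *regular condition* is a Boolean combination of $\mathsf C^2_{\rm reg}$ sentences and LIA conditions on closed terms $\#x.\varphi(x)$ with $\varphi\in\mathsf C^2_{\rm reg}$.

The logic is contained in MSO. It covers the features of Bonet, Francès and Geffner (2019), except for distances and for role equalities that involve a transitive closure.

**Definition 2.** A pair $(\mathcal D^l,m)$ is *admissible* if the following hold.

- **View.** $I$, $C$ and the Boolean features are regular conditions. Each integer feature is $\#x.\varphi(x)$ with $\varphi\in\mathsf C^2_{\rm reg}$.
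- **Dynamics.** For each action type, the instantiated successor state axioms have MSO right-hand sides. Preconditions and tests are in $\mathrm{MSO}^{\#}$. Each $m(\alpha)$ is loop-free.

Actions may have any number of parameters. Fluents that do not occur in the view may have any arity.

**Definition 3.** Let $\mathrm{Next}_\alpha(M)$ be the set of all $\mathrm{abs}(M')$ such that $m(\alpha)$ can lead from $M$ to $M'$. The mapping $m$ is *exact* if, for all $\alpha$ and all legal $M$, this set has at most one element and depends only on $\mathrm{abs}(M)$.

Exactness says nothing about arithmetic. When $I=C$, every legal state is initial, so the bisimulation conditions make exactness necessary for a sound abstraction. This holds for any high-level language in which preconditions and effects depend only on the current fluent values.

**Example 1.** Consider the blocks world with an arbitrary goal configuration. There is a fluent $on$ and a static relation $goal$. The constraint $C$ says that each is an injective partial function without cycles. For $on$, acyclicity is expressed by $\forall x\,\langle on^*\rangle\neg\exists y\,on(x,y)$. Let $I=C$. Legal states include all grids, with $on$ along the columns and $goal$ along the rows.

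The action $toTable(x)$ moves a clear block from another block to the table. The action $fromTable(x,y)$ moves a clear block from the table onto a different clear block. Define
$$\begin{aligned}
mis(x)&\doteq\langle on^*\rangle\,\exists y\,\neg(on(x,y)\equiv goal(x,y)),\\
cand(x)&\doteq mis(x)\land\exists y\,on(x,y)\land\neg\exists y\,on(y,x),\\
stuck(x)&\doteq cand(x)\land\exists y\,(on^+(x,y)\land goal^+(x,y)).
\end{aligned}$$
The mapping is
$$\begin{aligned}
m(U)&\doteq\#x.\,mis(x)\land\exists y\,on(x,y),\\
m(S)&\doteq\#x.\,mis(x)\land\exists y\,goal(x,y),\\
m(Down)&\doteq\pi x.\,[cand(x)\land(stuck(x)\lor\neg\exists z\,stuck(z))]?;\ toTable(x),\\
m(Up)&\doteq\pi x,y.\,[m(U)=0\land goal(x,y)\land\neg mis(y)]?;\ fromTable(x,y).
\end{aligned}$$
This pair is admissible. The formula $stuck$ intersects two transitive closures, but it occurs only in a test. Both counters mention both low-level relations, so the method of Fang et al. does not apply. ∎

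## 4 From Abstract States Back to Low-Level States

In this section, we construct a representative for each realizable abstract state.

### Networks with One Identity

Let $T$ be a finite set of node types. A node of type $t$ has $i_t$ numbered inputs and $o_t$ numbered outputs, called its *ports*. Let $X$ be a finite set of typed nodes with $N$ outputs and $N$ inputs in total.

A *wiring* of $X$ is a bijection from outputs to inputs, and its pairs are *edges*. After numbering all outputs and all inputs, we identify the wirings with the symmetric group $S_N$. A wiring has *cutwidth* at most $k$ if the nodes can be ordered so that at most $k$ edges join any initial segment to its complement.

**Definition 4.** A function $f:S_N\to\mathbb C$ is *symmetric* if it is invariant under type-preserving permutations of the nodes. It *satisfies an identity of degree $\ell$* if $N<\ell$, or if there are numbers $c_\pi$, not all zero, such that
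$$\sum_{\pi\in S_\ell}c_\pi\, f(\sigma\pi\tau)=0\qquad\text{for all }\sigma,\tau\in S_N .$$

Intuitively, whichever $\ell$ edges we select, the values of $f$ on their $\ell!$ reconnections obey the same linear equation.

**Theorem 1.** From $T$ and $\ell$ one can compute a number $k$ with the following property. For every $X$, every nonzero symmetric function that satisfies an identity of degree $\ell$ is nonzero on some wiring of $X$ of cutwidth at most $k$.

The bound is independent of $X$ and $f$. No node is added or removed, which is why counters will keep their values.

### States of Bounded Width

**Definition 5.** Consider a state with predicates of arity at most two, and list its objects as $a_1,\dots,a_n$. Two objects among $a_1,\dots,a_i$ are *equivalent at cut $i$* if they have the same binary relations, in both directions, with each of $a_{i+1},\dots,a_n$. The state has *width* at most $k$ if some listing has at most $k$ classes at every cut.

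This is a form of linear clique-width.

**Theorem 2.** From a finite set $\Phi$ of $\mathsf C^2_{\rm reg}$ formulas with at most one free variable, one can compute a number $k$ with the following property. For every state $M$ over the vocabulary of $\Phi$, there is a state $M'$ of width at most $k$ on the same objects, in which every formula of $\Phi$ has the same extension as in $M$.

The proof regards objects as nodes, and the witnesses for quantifiers and paths as edges. A rewiring that respects local types is correct if the path witnesses do not run in a cycle. This condition is a determinant, and expanding the determinant produces an identity.

### The Inverse Translation

**Theorem 3.** Let $\theta$ be a regular condition, and let the features be as in Definition 2. One can compute an LIA formula $\mathrm{Real}_\theta(u)$ defining $\{\mathrm{abs}(M):M\models\theta\}$. Moreover, each $u$ in this set can be assigned a state $K_u$, with objects $1,\dots,n(u)$, so that:

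1. $K_u\models\theta$ and $\mathrm{abs}(K_u)=u$.
2. From any $\mathrm{MSO}^{\#}$ formula $\varphi(\vec x,\vec v)$, with object variables $\vec x$ and integer variables $\vec v$, one can compute an LIA formula $m^{-1}(\varphi)$ defining
$$\{(u,\vec i,\vec v):\mathrm{Real}_\theta(u)\text{ and }K_u\models\varphi(\vec i,\vec v)\}.$$

Thus $m^{-1}$ evaluates a low-level formula in a canonical state. Suppose that the features determine the truth of an $\mathrm{MSO}^{\#}$ sentence on the models of $\theta$. Then $m^{-1}$ defines that sentence explicitly from the features, in LIA.

**Example 2.** In Example 1, every pair of nonnegative values $(U,S)$ is realized. A suitable representative has a tower of $U+1$ blocks with no goal atoms. It also has $S+1$ further blocks on the table, whose goal is a single tower. Although grids are legal, no abstract state needs one. ∎

## 5 Computing Sound and Complete Abstractions

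### The Algorithm

Let $(\mathcal D^l,m)$ be admissible. Regression through $m(\alpha)$ gives an $\mathrm{MSO}^{\#}$ formula $\mathrm{next}_\alpha(u')$ that holds in $M$ iff $u'\in\mathrm{Next}_\alpha(M)$. Apply Theorem 3 with $\theta=C$, and put
$$T_\alpha(u,u')\doteq m^{-1}(\mathrm{next}_\alpha(u')).$$

The algorithm rejects if some $T_\alpha$ is not the graph of a partial function. Otherwise it outputs the following LIBAT $\mathcal D^h$.

- The initial knowledge base is $\mathrm{Real}_I(u)$.
- The precondition of $\alpha$ is $\exists u'\,T_\alpha(u,u')$.
- The action $\alpha$ changes $u$ to the $u'$ satisfying $T_\alpha(u,u')$, and leaves $u$ unchanged if there is none.

**Theorem 4.** The algorithm halts on every admissible pair $(\mathcal D^l,m)$. If $m$ is exact, it does not reject, and $\mathcal D^h$ is a sound and complete abstraction of $\mathcal D^l$ relative to $m$.

In particular, for admissible pairs with $I=C$, a sound and complete LIBAT exists iff $m$ is exact. A stronger high-level arithmetic would admit no further mappings.

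**Example 3.** The mapping of Example 1 is exact. A candidate for $Down$ exists iff $U>0$. Moving any candidate lowers $U$ by one and leaves $S$ unchanged.

The action $Up$ requires $U=0$ and $S>0$. Conversely, suppose that these conditions hold. Every misplaced block is then clear, lies on the table and has a goal support. Following $goal$, we find a misplaced block $x$ whose goal support $y$ is not misplaced. A block on $y$ would be well placed, and hence equal to $x$. So $y$ is clear and $Up$ is executable. Every execution lowers $S$ by one and leaves $U$ at zero.

On nonnegative values, the algorithm therefore returns
$$Poss(Down)\equiv U>0,\qquad Poss(Up)\equiv U=0\land S>0,$$
with these two decrements as effects. The goal configuration is reached iff $U=S=0$. ∎

### Generating the High-Level Actions

A mapping is *covering* if its programs are guarded actions and, in every legal state, each executable ground action is permitted by one of them. For covering mappings, only the features need to be supplied.

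**Corollary 1.** There is a procedure that takes a low-level BAT and features as in Definition 2 and has the following property. If some exact covering mapping has these features, with guards in any language, then the procedure halts. It returns an admissible exact covering mapping with these features and the fewest high-level actions, together with a sound and complete LIBAT.

### The Role of the Assumptions

The algorithm does not certify exactness, and in general no algorithm can.

**Proposition 1.** Exactness of admissible pairs is undecidable. It is decidable under the following further conditions.

- All fluents have arity at most two, and every $m(\alpha)$ is a guarded action.
- Guards, preconditions and instantiated successor state axioms are in $\mathsf C^2_{\rm reg}$ when the parameters are read as constants.
- For each $\alpha$, a $\mathsf C^2_{\rm reg}$ sentence expressing the executability of $m(\alpha)$ is supplied.

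**Proposition 2.** Each of the following extensions of Definition 2 admits an exact mapping with no sound and complete LIBAT:

1. features that count pairs;
2. state constraints in full first-order logic with transitive closure, even when the set of abstract states is LIA-definable;
3. programs with iteration;
4. tests with transitive closure on tuples.

Item 2 shows that LIA-definability of the abstract states does not suffice for Theorem 4. The structure of the representatives matters.

Lastly, exactness on legal states cannot be weakened to exactness on reachable states.

**Proposition 3.** No algorithm computes a sound and complete LIBAT for every admissible pair that has one.

## 6 Related Work

Luo et al. (2020) characterize abstractions by forgetting. Fang et al. (2025) make the construction syntactic under their six restrictions. Their features may use more than two variables and may count tuples, so our class does not contain theirs. On the other hand, we allow interacting features, counter changes of any size, and programs with several steps. Dong et al. (2025) also generate the features, but only for proper baggable domains.

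For two-variable logic with counting, Kopczyński and Tan (2015) prove that spectra are semilinear. Finite satisfiability is decidable for restricted forms of regular reachability (Jung, Lutz and Zeume 2020), and for two-variable logic with any number of successor relations (Jeż, Michaliszyn and Witkowski 2026). Kotek, Veith and Zuleger (2016) rewire models to bounded treewidth when two-variable counting constraints are combined with MSO constraints on a reduct of bounded treewidth. Semilinearity of MSO spectra under a *given* width bound is classical (Courcelle 1995; Fischer and Makowsky 2004), and Theorem 3 uses related automata arguments. Theorem 2 supplies such a bound for arbitrarily many overlapping reachability conditions.

Our use of witnesses, silent pairs and colours follows Pratt-Hartmann (2005). Jeż, Michaliszyn and Witkowski use a bounded witness core and cancel cycles by signed counting. Determinants are also a standard tool for connectivity problems (Bodlaender et al. 2015).

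Theorem 1 is an analogue, for networks, of Shirshov's (1957) height theorem for algebras with a polynomial identity. Regts and Sevenster (2021) and Whistler (2026) connect graph parameters of exponential rank with tensor networks over superspaces. Our proof adapts Hilbert's finiteness argument to this setting, using the duality of Sergeev (1984) and Berele and Regev (1987) and the induced modules of Kac (1978).

## 7 Conclusions and Future Work

For a regular view and loop-free MSO dynamics, exactness on legal states implies that a sound and complete linear integer abstraction exists and is computable. The view has canonical representatives of bounded width, and the actions need only be analysed on them.

Three questions remain. (1) Our width bound is computable but very large, and we have not determined the complexity of the algorithm. (2) The features are still part of the input. (3) Theorem 1 is independent of any logic, so other languages for views may be treated by finding an identity for them.

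## Supplemental Proofs

### Proof of Theorem 1

We work with complex superspaces, that is, $\mathbb Z/2$-graded vector spaces in which exchanging two odd tensor factors introduces a sign. Homomorphisms of modules are even.

Fix $r\ge1$ and put $n=r^2$. Let $V=V_0\oplus V_1$ have dimension $(r|r)$, and let $\mathfrak g=\mathfrak{gl}(V)$. Let $e\in\mathbb QS_n$ be a primitive idempotent for the $r\times r$ Young diagram, and put $Q=eV^{\otimes n}$. We use three published facts.

- **(F1)** The signed permutation action maps $\mathbb CS_a$ onto $\mathrm{End}_{\mathfrak g}(V^{\otimes a})$. Its kernel is the sum of the blocks whose diagrams contain the $(r+1)\times(r+1)$ square. For $a\ne b$, there is no nonzero $\mathfrak g$-map $V^{\otimes a}\to V^{\otimes b}$ (Sergeev 1984; Berele and Regev 1987).
- **(F2)** The $\mathfrak g$-module $Q$ is simple. Its character is $\prod_{i,j\le r}(x_i+y_j)$, so its dimension is $2^n$ (Berele and Regev 1987).
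- **(F3)** For a finite-dimensional rational representation of $GL_r\times GL_r$ defined over $\mathbb Q$, the ring of polynomial invariants is finitely generated, and generators can be computed (Hilbert's theorem; Derksen 1999).

Let $W_t=V^{\otimes o_t}\otimes(V^*)^{\otimes i_t}$ and $W=\bigoplus_{t\in T}W_t$. Let $R$ be the free supercommutative algebra on $W^*$:
$$R=\mathrm{Sym}(W^*_{\rm even})\otimes\Lambda(W^*_{\rm odd}).$$
It has a multidegree in $\mathbb N^T$, and "degree" means total degree.

Let $\mathcal E$ be the algebra of $R$-linear $\mathfrak g$-endomorphisms of $R\otimes V^{\otimes n}$. Then $\mathcal A=e\mathcal Ee$ is the corresponding algebra for $Y=R\otimes Q$. Both inherit the multigrading.

**Lemma 1.** The algebra $\mathcal A$ is generated by its elements of degree at most $D$, where $D$ is computable from $T$ and $r$.

*Proof.* Write $\mathfrak g=\mathfrak g_{-1}\oplus\mathfrak g_0\oplus\mathfrak g_1$, where $\mathfrak g_1$ maps $V_1$ to $V_0$ and $\mathfrak g_{-1}$ maps $V_0$ to $V_1$. Each of $\mathfrak g_{\pm1}$ has dimension $n$ and generates an exterior algebra in the enveloping algebra $U(\mathfrak g)$. Let $G=GL(V_0)\times GL(V_1)$, whose Lie algebra is $\mathfrak g_0$.

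*A projection operator.* The space $eV_0^{\otimes n}$ is a line $\mathbb Cq$. The group $G$ acts on it by $\chi=(\det_{V_0})^r$, and $\mathfrak g_1q=0$. Hence the induced module
$$U(\mathfrak g)\otimes_{U(\mathfrak g_0\oplus\mathfrak g_1)}\mathbb Cq$$
maps onto the simple module $Q$. By the Poincaré–Birkhoff–Witt (PBW) theorem, it has dimension $2^n$. By (F2), the map is an isomorphism.

Let $E$ and $F$ be the products of bases of $\mathfrak g_1$ and $\mathfrak g_{-1}$, respectively. Then $Fq\ne0$. This vector is killed by $\mathfrak g_{-1}$, and $\mathfrak g_0$ preserves its line. Simplicity and PBW give $Q=\Lambda(\mathfrak g_1)Fq$. Comparing dimensions, we get $EFq\ne0$. Since $EFq$ lies in $Q\cap V_0^{\otimes n}$, it equals $\kappa q$ for some $\kappa\ne0$.

Put $\rho=\kappa^{-1}EF$. Then $\rho q=q$ and $\mathfrak g_1\rho=0$. Moreover, $\rho$ commutes with $G$, because $G$ scales $E$ and $F$ by inverse characters.

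Let $Y^\chi$ be the space of vectors of $Y$ on which $G$ acts by $\chi$. These vectors are even, since $(1,-1)\in G$ acts as the parity operator. For $v\in Y^\chi$, the vector $\rho v$ lies in $Y^\chi$ and is killed by $\mathfrak g_1$. The universal property of the induced module gives an element $a_v\in\mathcal A$ with
$$a_v(q)=\rho v.$$
Every $a\in\mathcal A$ is determined by $a(q)$. This vector lies in $Y^\chi$ and is fixed by $\rho$.

*Classical generators.* Let $\mathcal S=\mathrm{Sym}(W^*_{\rm even})^G$. Apply (F3) to
$$\mathrm{Sym}\big(W^*_{\rm even}\oplus(\Lambda(W^*_{\rm odd})\otimes Q\otimes\chi^{-1})\big),$$
treating the second summand as an ordinary vector space. The invariants that are linear in this summand form $Y^\chi$. We can therefore compute $D_0\ge1$ such that $Y^\chi$ is spanned by products $h_1\cdots h_s y$ of homogeneous elements, where
$$h_i\in\mathcal S,\quad 1\le\deg h_i\le D_0,\qquad y\in Y^\chi,\quad \deg y\le D_0 .$$
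Put $D=(2n+2)D_0$.

*Lowering the degree.* For $\xi\in\mathfrak g$ and even $h\in R$, the commutator of $\xi$ with multiplication by $h$ is multiplication by $\xi h$. This operator commutes with multiplication by every even element. Since $\rho$ is a product of $2n$ elements of $\mathfrak g$, its iterated commutator with any $2n+1$ even multiplications vanishes. Writing $h_J=\prod_{j\in J}h_j$, we obtain
$$\sum_{J\subseteq\{1,\dots,2n+1\}}(-1)^{|J|}\,h_J\,\rho(h_{J^c}\,y')=0\qquad(y'\in Y).\tag{1}$$

Let $a\in\mathcal A$ be homogeneous of degree $d>D$. Then $a(q)=\rho\,a(q)$ is a linear combination of vectors $\rho(h_1\cdots h_sy)$ of degree $d$. In each of them, $s\ge2n+2$.

Apply (1) with $y'=h_{2n+2}\cdots h_sy$, which has positive degree, and solve for the term $J=\emptyset$. This gives
$$a(q)=\sum_j g_j\,\rho v_j=\sum_j a_{v_j}(g_jq),$$
where $g_j\in\mathcal S$ and $v_j\in Y^\chi$ have positive degrees with sum $d$. Applying $\rho$ again gives
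$$a(q)=\sum_j a_{v_j}\big(\rho(g_jq)\big)=\sum_j a_{v_j}a_{g_jq}(q).$$
So $a=\sum_j a_{v_j}a_{g_jq}$, and all factors have degree below $d$. Induction on $d$ finishes the proof. ∎

An *open wiring* of a set of typed nodes has $n$ additional entries and $n$ additional exits. It is a bijection from the outputs and entries to the inputs and exits.

Place the canonical element of $W_t^*\otimes W_t\subseteq R\otimes W_t$ at each node of type $t$, and contract along the edges. This evaluates an open wiring $H$ to $[H]\in\mathcal E$, and a wiring $\sigma$ to $[\sigma]\in R$. The multidegree records the number of nodes of each type.

Joining open wirings in series corresponds to multiplication. Joining the exits back to the entries corresponds to the supertrace $\mathrm{str}$. A resulting loop without nodes contributes the factor $\dim V_0-\dim V_1=0$.

Let $\mathcal I_j\subseteq\mathbb CS_N$ be the sum of the blocks whose diagrams contain the $j\times j$ square. We extend $f$ and $[\cdot]$ linearly to $\mathbb CS_N$.

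**Lemma 2.**

(a) The algebra $\mathcal E$ is spanned by the values of open wirings.

(b) If $f$ is symmetric and vanishes on $\mathcal I_{r+1}$, then $[z]=0$ implies $f(z)=0$ for all $z\in\mathbb CS_N$.

*Proof.* Fix a set of typed nodes. Let $U$ be the tensor product of the spaces $W_t^*$, with one factor per node. Let $\Gamma$ be the group of type-preserving permutations of the nodes. Multiplication maps $U$ onto the corresponding multihomogeneous part of $R$, and restricts to a $\mathfrak g$-isomorphism on $U^\Gamma$.

(a) An element of $\mathcal E$ of this multidegree lifts to a $\mathfrak g$-map $V^{\otimes n}\to U\otimes V^{\otimes n}$. Move the dual factors to the source. We obtain a map between tensor powers of $V$. Its source is indexed by outputs and entries, and its target by inputs and exits. By (F1), it is a linear combination of bijections, that is, of open wirings.

(b) Take the node set $X$. In the same way, we obtain a $\Gamma$-equivariant map $\mathbb CS_N\to U$, whose kernel is $\mathcal I_{r+1}$ by (F1). Let $\bar z$ be the average of $z$ over $\Gamma$. If $[z]=0$, then $\bar z$ maps to zero in $U^\Gamma$. Thus $\bar z\in\mathcal I_{r+1}$ and $f(z)=f(\bar z)=0$. ∎

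We now prove the theorem. If $N<\ell^2$, every wiring has cutwidth below $\ell^2$. So assume $N\ge\ell^2$.

The element $\sum c_\pi\pi$ is nonzero in the block of some diagram with $\ell$ boxes. This diagram fits inside the $\ell\times\ell$ square. By the branching rule, the two-sided ideal generated by the element in $\mathbb CS_N$ contains $\mathcal I_\ell$. Hence $f$ vanishes on $\mathcal I_\ell$, but not on $\mathcal I_1=\mathbb CS_N$.

Choose $r<\ell$ such that $f$ vanishes on $\mathcal I_{r+1}$ but not on $\mathcal I_r$. Again by the branching rule, $\mathcal I_r$ is the ideal generated by $e$. So $f(\sigma e\tau)\ne0$ for some $\sigma,\tau\in S_N$.

Cut the $n$ edges on which $e$ acts. This gives an open wiring $H$ of $X$ with
$$[\sigma e\tau]=\mathrm{str}(e[H])=\mathrm{str}(e[H]e).$$
By Lemmas 1 and 2(a), the element $e[H]e$ is a linear combination of products of elements $e[H_i]e$, where each $H_i$ has at most $D$ nodes. Keep only the products with the multidegree of $X$. Expand each $e$ into permutations, take supertraces, and discard the terms with a loop without nodes. We obtain
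$$[\sigma e\tau]=\sum_j c_j[\sigma_j].$$
Each $\sigma_j$ is a wiring of $X$ formed from a cyclic chain of pieces. Each piece has at most $D$ nodes, and consecutive pieces are joined by $n$ strands.

List the nodes of $\sigma_j$ piece by piece, and consider a cut within a piece or at its end. A crossing edge either meets a node of that piece, uses a strand following it, or uses a strand that closes the chain. So the cutwidth is at most $2n+D\max_t(i_t+o_t)$.

By Lemma 2(b), $\sum_jc_jf(\sigma_j)=f(\sigma e\tau)\ne0$, so some $f(\sigma_j)$ is nonzero. Let $k$ be the maximum of $\ell^2$ and these bounds over $r<\ell$. ∎

### Proof of Theorem 2

Rewrite the formulas so that constants occur only in atoms $x=c$ and $y=c$, and regard these as unary predicates. We expand $M$ in three ways. We describe the cases with free variable $x$; those with $y$ are symmetric.

1. For each subformula $\psi$, including the letters of regular expressions, let $B_\psi$ be the set of assignments to $(x,y)$ that satisfy it.

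2. Let $\psi=\exists^{\ge k}y\,\theta$. For each $a$, choose $k$ distinct objects $b$ with $\theta(a,b)$, or all of them if there are fewer. Let $W_{\psi,i}(a,b)$ hold when $b$ is the $i$-th chosen object.

3. Let $\psi=\langle\eta\rangle\zeta$. Fix a finite automaton for $\eta$, with one initial state and no empty transitions. Let $U_j(a)$ hold when some path from $a$, read from automaton state $j$, is accepted and ends in an object satisfying $\zeta$. If a shortest such path is nonempty, choose one. Put $W_{j,j'}(a,b)$, where $(b,j')$ is reached by its first step.

The predicates $W$ are partial functions, called *witness functions*. Let $p$ be their number. Let $J$ be the disjoint union of the automata's state sets, and put $w=|J|$.

The *pointer graph* has vertex set $M\times J$, with a pointer from $(a,j)$ to $(b,j')$ whenever $W_{j,j'}(a,b)$ holds. At most one pointer leaves each vertex. There is no cycle, since distances decrease along pointers.

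The *1-type* of an object consists of its atomic facts in the expanded vocabulary, including nullary facts. The *2-type* of a pair of distinct objects is defined likewise, and includes both 1-types. A *variant* of $M$ is a structure on the same objects such that:

- every object has its original 1-type;
- every pair of distinct objects has a 2-type realized in $M$;
- every witness function is a partial function with its original domain;
- the pointer graph is acyclic.

**Lemma 3.** In a variant, each subformula $\psi$ defines $B_\psi$. Hence each formula of $\Phi$ keeps its extension.

*Proof.* The first two conditions preserve every sentence $\forall x\forall y\,\gamma$ that is true in $M$ and has $\gamma$ quantifier-free. These sentences include the definitions of $B_\psi$ for atoms and Boolean connectives. They also say that $B_\psi$ does not depend on a variable that is not free in $\psi$. We argue by induction on $\psi$, and two cases remain.

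Let $\psi=\exists^{\ge k}y\,\theta$. Preserved sentences say that the $W_{\psi,i}$ are disjoint subsets of $B_\theta$, and that
$$\neg B_\psi(x,x)\land B_\theta(x,y)\supset\bigvee_{i<k}W_{\psi,i}(x,y).$$
If $B_\psi(a,a)$ holds, all $k$ witness functions are defined at $a$, so $\psi$ holds. Otherwise $a$ has fewer than $k$ successors under $B_\theta$, so $\psi$ fails.

Let $\psi=\langle\eta\rangle\zeta$. Preserved sentences say that $B_\zeta(x,x)$ implies $U_j(x)$ for accepting $j$. They also say that $B_\theta(x,y)\land U_{j'}(y)$ implies $U_j(x)$ for each transition $(j,\theta,j')$. So an accepted path from $(a,j)$ that ends in $\zeta$ forces $U_j(a)$.

Conversely, suppose $U_j(a)$, and follow the pointers from $(a,j)$. By preserved sentences, each pointer realizes a transition and ends at some $(b,j')$ with $U_{j'}(b)$. By acyclicity, we reach such a vertex with no outgoing pointer. The witness functions have their original domains, so $j'$ is accepting and $B_\zeta(b,b)$ holds there.

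Finally, $B_\psi(x,x)$ agrees with $U_j(x)$ for the initial state $j$. The second claim follows because $B_\psi(a,a)$ belongs to the 1-type of $a$. ∎

Call $(a,b)$ an *arc* if $a\ne b$ and some witness function maps $a$ to $b$. A pair of distinct objects is *silent* if neither direction is an arc. Both properties depend only on the 2-type.

Choose a *core* $Z$ containing $2p+2$ objects of each 1-type, or all of them if there are fewer. Its size is bounded in terms of $\Phi$.

Suppose that the 1-types $t,t'$ both occur outside $Z$. If $t\ne t'$, their core objects form $(2p+2)^2$ pairs, which carry at most $2p(2p+2)$ arcs. If $t=t'$, they form $(p+1)(2p+1)$ unordered pairs, which carry at most $p(2p+2)$ arcs. In both cases some pair is silent. Fix a silent 2-type $s(t,t')$ that is realized in $M$ and has these 1-types.

**Lemma 4.** There is a variant in which every object outside $Z$ is joined by arcs to at most $\Delta=p+(p+1+w^2)|Z|$ objects.

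*Proof.* Let $Z^+$ consist of $Z$ and the heads of the arcs leaving $Z$. Let $P$ be the set of pointer vertices reachable from $Z\times J$. It is a union of $w|Z|$ simple paths.

Call an arc $(a,b)$ *movable* if:

- $a\notin Z^+$ and $b\notin Z$;
- $(b,a)$ is not an arc;
- no pointer that starts in $P$ runs along $(a,b)$.

Given a movable arc, choose $b'\in Z$ with the 1-type of $b$ such that $(a,b')$ is not an arc. This is possible, since there are $2p+2$ candidates. As $a\notin Z^+$, the pair $(a,b')$ is silent.

Exchange the 2-types of $(a,b)$ and $(a,b')$. Witness functions remain functions with the same domains, and $Z^+$ and $P$ are unchanged. Every redirected pointer starts outside $P$ and ends in $P$. Since no pointer leaves $P$, no cycle is created. The result is a variant with fewer arcs whose head is outside $Z$.

Repeat until no arc is movable. An object $b\notin Z$ has at most $p$ out-neighbours. Any other neighbour lies in $Z^+$, or sends a pointer from $P$ to some $(b,j)$. There are at most $(p+1)|Z|$ neighbours of the first kind. Each of the $w|Z|$ paths enters each of the $w$ vertices $(b,j)$ at most once, so there are at most $w^2|Z|$ of the second kind. ∎

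*The network.* Take this variant, and let $X$ be the set of objects outside $Z$. Join two of them by an edge if they form an arc in either direction.

Colour $X$ with $\Delta^2+1$ ordered colours so that distinct objects at distance at most two have different colours. Direct each edge from the smaller colour to the larger one. It then supplies one output and one input. Give both ports a *label*, consisting of the two colours and the 2-type of the edge.

The node type of an object records its 1-type, its colour, its port labels in a fixed order, and its 2-types with the members of $Z$. These node types belong to a finite set $T$ computable from $\Phi$. Let $L$ be a computable bound on the number of labels.

A wiring is *matching* if it joins only ports with equal labels. A matching wiring has no loops, because the two colours in a label differ. It has no parallel edges, because different ports of a node prescribe different colours for the other end.

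Every wiring $\sigma$ determines a pointer graph. Pointers within one object, and pointers with an end in $Z\times J$, stay as they are. Any other pointer leaves $(a,j)$ through a port of $a$, with some target automaton state $j'$. It now ends at $(b,j')$, where $b$ owns the port joined to that one.

Let $f(\sigma)=1$ if $\sigma$ is matching and its pointer graph is acyclic, and let $f(\sigma)=0$ otherwise. This function is symmetric, and it equals $1$ on the original wiring.

**Lemma 5.** The function $f$ satisfies an identity of degree $\ell=3L^216^w$.

*Proof.* Let $A_\sigma$ be the adjacency matrix of the pointer graph. If the graph is acyclic, $A_\sigma$ is nilpotent. Otherwise the indicator row vector of a cycle is fixed by $A_\sigma$, since out-degrees are at most one. Therefore
$$f(\sigma)=\mathbf 1[\sigma\text{ is matching}]\cdot\det(\mathrm{Id}-A_\sigma).$$
Assume $N\ge\ell$. Fix $\sigma,\tau$, and consider $f(\sigma\pi\tau)$ as a function of $\pi\in S_\ell$.

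The first factor is either identically zero or determined by the labels of the $2\ell$ ports involved. There are at most $L^{2\ell}$ nonzero possibilities.

For the second factor, let $P_\pi$ be the permutation matrix of $\pi$, and put
$$\Pi_\pi=\mathrm{diag}(P_\pi\otimes \mathrm{Id}_w,\ P_\pi^{\mathsf T}\otimes \mathrm{Id}_w).$$
The two blocks describe pointers running along and against the $\ell$ selected edges. Thus
$$\mathrm{Id}-A_{\sigma\pi\tau}=A_0+A_1\Pi_\pi A_2$$
for matrices $A_0,A_1,A_2$ that do not depend on $\pi$.

Expand the determinant of this sum and apply the Cauchy–Binet formula. The result is a linear combination of the minors of $\Pi_\pi$, including the empty minor, with coefficients independent of $\pi$. There are at most $4^{2w\ell}$ minors.

Hence all the functions $\pi\mapsto f(\sigma\pi\tau)$ lie in one vector space of dimension at most
$$(L^216^w)^\ell=(\ell/3)^\ell<\ell!.$$
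Some nonzero vector $(c_\pi)$ annihilates this space. ∎

By Theorem 1, there is a wiring with $f=1$ whose cutwidth is at most a computable number $k_0$. List $Z$ first, and then $X$ in an order witnessing this cutwidth. Define $M'$ as follows.

- All 1-types, and all pairs meeting $Z$, are as in the variant of Lemma 4.
- Each edge of the wiring receives the 2-type in its label.
- Every other pair $(a,b)$ in $X$, with $a$ before $b$, receives $s(t,t')$, where $t,t'$ are their 1-types.

Each object of $X$ retains its ports, and these lead to distinct objects. So the witness functions remain functions with their original domains. The pointer graph is acyclic, since $f=1$. Thus $M'$ is a variant, and Lemma 3 applies.

At any cut, consider the earlier objects that are outside $Z$ and have no crossing edge. Two of them with the same 1-type are equivalent. The width is therefore at most $|Z|+k_0$ plus the number of 1-types. Removing the added predicates does not increase it. ∎

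### Proof of Theorem 3

Let $\Phi$ contain the $\mathsf C^2_{\rm reg}$ sentences and the bodies of the counting terms in $\theta$ and in the features. Let $k$ be given by Theorem 2. Interpret all other predicates as empty, and all other constants as the first object.

*States as words.* Given a listing of width at most $k$, number the classes at each cut from $1$ to at most $k$. Objects equivalent at cut $i-1$ remain equivalent at cut $i$. Represent $a_i$ by a letter that records:

- its 1-type and its class at cut $i$;
- the map from the classes at cut $i-1$ to the classes at cut $i$;
- its binary relations with each class at cut $i-1$;
- one bit for the truth of each formula of $\Phi$ at $a_i$.

Entries for unused class numbers are filled in arbitrarily. The alphabet is finite.

Conversely, a nonempty word that marks each constant exactly once determines a state on its positions. Nullary facts are read from the first letter. The relations between positions $i<j$ are found by following the class of $i$ to cut $j-1$. These relations are MSO-definable in the word. So every MSO formula about the state translates effectively into an MSO formula about the word.

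By Büchi's (1960) theorem, the words with correct $\Phi$-bits form an effectively regular language $\mathcal L$. For these words, the truth of $\theta$ and the abstract state are LIA-definable from the letter counts.

*Finitely many patterns.* We can compute finitely many sets
$$w_0v_1^*w_1\cdots v_h^*w_h\subseteq\mathcal L$$
that together realize all letter-count vectors of $\mathcal L$. We recall the standard argument.

Take an accepting run of an automaton for $\mathcal L$ with $d$ states, and mark the first occurrence of each state. If the run has more than $(d+1)^2$ positions, it has $d+1$ consecutive unmarked ones. So a cycle of length at most $d$ can be removed without changing the set of visited states. Repeat this, and then reinsert the removed cycles at occurrences of their starting states, grouping equal cycles together. The resulting word has the original letter counts and belongs to one of finitely many patterns.

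Index the words in these patterns by tuples $\vec e$ of natural numbers of a fixed length, giving the pattern and the exponents. The relation "$\vec e$ describes a model of $\theta$ with abstract state $u$" is LIA-definable. Let $\mathrm{Real}_\theta$ be its projection to $u$. By Theorem 2, it defines exactly the abstract states of all models of $\theta$.

Let $K_u$ be the state given by the lexicographically least suitable $\vec e$. Both $\vec e$ and $n(u)$ are LIA-definable functions of $u$. This proves item 1.

*Translating formulas.* First let $\varphi(\vec x)$ be in MSO. Take a deterministic automaton for it, reading words with the positions $\vec i$ marked.

Fix a pattern. Distinguish finitely many LIA-definable cases, according to the factors that contain the marks, their offsets, their order, and which marks share a copy of a factor. In each case, the marked word is a fixed sequence of fixed words and unmarked powers $v_j^t$. The exponents $t$ are LIA-definable from $\vec e$ and $\vec i$.

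The transition function of $v_j^t$ is ultimately periodic in $t$, with computable threshold and period. So acceptance is effectively LIA-definable.

Boolean connectives and LIA conditions translate directly. Object quantifiers and counting terms become quantifiers and counting quantifiers over $1,\dots,n(u)$, which can be eliminated. This proves item 2. ∎

### Proof of Theorem 4

After renaming bound variables, a loop-free program is equivalent to a finite choice of programs $\pi\vec x.\,\epsilon_1;\cdots;\epsilon_h$. Here each $\epsilon_i$ is a test or an action.

In each branch, regress the tests, the preconditions and the final features to the starting state. Regression substitutes MSO formulas for atoms, so it stays within $\mathrm{MSO}^{\#}$. The formula $\mathrm{next}_\alpha(u')$ says that, for some branch and some $\vec x$, the regressed conditions hold and the regressed features have the values $u'$. By Theorem 3 and the decidability of LIA, the algorithm halts.

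Suppose that $m$ is exact. Let $M$ be legal, and put $u=\mathrm{abs}(M)$. The state $K_u$ is legal and has the same abstract state. Hence
$$\{u':T_\alpha(u,u')\}=\mathrm{Next}_\alpha(K_u)=\mathrm{Next}_\alpha(M).\tag{2}$$
This set has at most one element, and $T_\alpha$ is empty outside $\mathrm{Real}_C$. So the algorithm does not reject.

Take models of $\mathcal D^h$ and $\mathcal D^l$ whose initial abstract states agree. Relate a high-level situation to an executable low-level situation whenever their abstract states agree. Executable low-level situations have legal states. Thus (2) gives both matching conditions, and the relation is an $m$-bisimulation.

Every low-level model has an initial abstract state in $\mathrm{Real}_I$. These initial values extend to a high-level model, which proves soundness.

Conversely, the initial values of a high-level model are $\mathrm{abs}(M)$ for some $M\models I$. This $M$ is the initial state of a low-level model, which proves completeness. ∎

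### Proof of Corollary 1

For each low-level action type $A$, compute the relation $T_A$ for the program $\pi\vec x.A(\vec x)$ as in Section 5.

Suppose that an exact covering mapping exists. The abstract $A$-successors of a legal state $M$ are then the successors under its guarded actions for $A$. So they depend only on $\mathrm{abs}(M)$, and they form the set $T_A(\mathrm{abs}(M),\cdot)$. Their number is at most the number of guarded actions for $A$.

Find the least bound $b_A$ on the sizes of these sets by testing $0,1,2,\dots$ in LIA. For $1\le i\le b_A$, introduce a guarded action for $A$. Its guard says that the abstract state after $A(\vec x)$ is the $i$-th element of $T_A(u,\cdot)$ in lexicographic order, where $u$ is the current abstract state. By regression, this guard is in $\mathrm{MSO}^{\#}$.

The resulting mapping is admissible, exact and covering. It has $\sum_Ab_A$ actions, which is the minimum. Theorem 4 supplies the LIBAT. ∎

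### Proof of Proposition 1

Take $I=C=\top$, no features, and $m(\alpha)=(p\land\varphi)?$. Here $\varphi$ is a first-order sentence and $p$ is a fresh nullary fluent. The test fails in some legal state. So $m$ is exact iff $\varphi$ has no finite model, which is undecidable by Trakhtenbrot's theorem.

Now assume the further conditions. Add constants for the parameters of $m(\alpha)$, and a second copy of the fluents for the successor state. A regular condition then describes the executions of $m(\alpha)$ from legal states. Apply Theorem 3 with both copies of the features. This computes the relation of all abstract transitions from legal states.

Theorem 3 also computes the abstract states of the legal states in which $m(\alpha)$ is not executable. The mapping is exact iff, for every $\alpha$, the relation is a partial function whose domain is disjoint from this set. This is decidable in LIA. ∎

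### Proof of Proposition 2

In all cases, $I=C$ and there is one feature. LIA-definable sets of natural numbers are ultimately periodic, so neither the squares nor the powers of two are definable.

1. Take $C=\top$, no high-level actions, and the feature $\#(x,y).\top$. The high-level initial knowledge base would have to define the positive squares.

2. Let $C$ define square grids, and let the feature count the first row. Its values are all positive integers. An MSO test can guess the set of odd entries of Pascal's triangle on the grid, check it locally, and require the last row to be full. This test succeeds iff the side length is a power of two.

3. Take $C=\top$ and the feature $\#x.\top$. A program with iteration can empty some unary fluents and use their sizes as counters. It can be made to have a terminating execution iff the number of objects is a power of two.

4. Let $C$ say that a binary fluent is a directed path through all objects, and take the feature $\#x.\top$. On such structures, first-order logic with transitive closure on tuples expresses every logarithmic-space property (Immerman 1987). So a test can say that the number of objects is a power of two.

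In cases 2–4, the program leaves the feature unchanged, and the mapping is exact. The high-level precondition would have to define the powers of two among the positive integers. ∎

### Proof of Proposition 3

Fix a Turing machine with a one-way infinite tape and a non-halting initial state. Let $C$ say that the objects form a directed path. Unary fluents encode a machine configuration on this path. The sentence $I$ describes the configuration on blank tape, and says that a fluent $used$ holds only at the first cell.

The action $step(x)$ requires $\neg used(x)$, makes $used(x)$ true, and performs one machine step. A halted machine stays unchanged. With $n$ objects, at most $n-1$ steps are executable from an initial state, so the head stays on the path.

The features are $n=\#x.\top$, $t=\#x.used(x)$, and a sentence $H$ saying that the machine has halted. Let $m(\alpha)=\pi x.\,step(x)$. This pair is admissible.

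If the machine halts after $h$ steps, then $H$ holds in a reachable state iff $t>h$. If it never halts, $H$ is false in all reachable states. In either case, a sound and complete LIBAT exists.

Given any such LIBAT, we can decide whether $\alpha$ makes $H$ true from some abstract state with $\neg H$ and $1\le t<n$. If the machine halts, it does, at $t=h$. If the machine never halts, all these abstract states are reachable, so it does not. Computing the LIBAT would therefore decide the halting problem. ∎
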